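# The Cost of Reconciling Base Measures for Hyper Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hyper Dirichlet process is assembled from one base measure for each clique of a decomposable graph, and these measures must agree exactly where the cliques overlap. Heinz (2008) proposed several remedies for disagreement and left their assessment open. We determine, up to absolute constants, the best worst-case accuracy of any remedy. Suppose that a connected decomposable graph has at most $k\ge4$ cliques, each with at most $w\ge2$ vertices, and that every two base distributions agree on their common variables to within $\varepsilon$ in total variation. Then one joint distribution fits every clique to within a constant times
$$\varepsilon\,\min\{\log k,\ w\log\log k,\ w^2\}.$$
For every $k$ and $w$ and all sufficiently small $\varepsilon$, we construct families on binary variables that require an error of this order. For atomless one-dimensional marginals and a common precision, hyper Dirichlet processes attain the same order at the level of prior laws, and no other prior improves on it in the worst case.

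## Contents

1. Introduction
2. Notation and Setting
3. The Hyper Dirichlet Process
4. Combining Non-consistent Measures
5. Lower Bounds
6. Applications

## 1. Introduction

A decomposable graphical model can be specified one clique at a time. If the clique distributions agree on their overlaps, they are the marginals of a joint distribution (Vorob'ev, 1962). Dawid and Lauritzen (1993) built priors on this principle. Asci et al. (2006) and Heinz (2008) applied it to Dirichlet processes.

Base measures obtained from separate sources will rarely agree exactly. Heinz (2008, Appendix A) suggests three remedies for two cliques: condition one measure on the other, average the two ways of doing so, or choose a compromise marginal on the separator. He leaves open how well they work. We show that, when iterated over $k$ cliques, all three can magnify a disagreement of size $\varepsilon$ into an error of order $k\varepsilon$. Our question is how much of this loss can be avoided.

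We measure error in total variation and assume that every pair of cliques agrees to within $\varepsilon$. For graphs with at most $k\ge4$ cliques of size at most $w\ge2$, the smallest magnification factor that can be guaranteed has order
$$\min\{\log k,\ w\log\log k,\ w^2\}.$$
Thus the optimal factor passes through three regimes as the graph grows. It is logarithmic in $k$ until $\log k$ reaches about $w\log w$. It then grows doubly logarithmically, and it finally stops at order $w^2$. The upper bounds hold on arbitrary standard Borel spaces, as non-parametric work requires. The lower bounds need only binary variables, with $\varepsilon$ small in terms of $k$ and $w$.

Several lines of work treat related problems. Markov melding (Goudie et al., 2019) and its chained form (Manderson and Goudie, 2023) reconcile submodels by pooling the marginals of shared quantities. Wright and Smith (2018) bound the propagation of a total variation perturbation along a junction tree. For quantum marginals obeying approximate local Markov conditions, Kim (2016) obtains a global state with error linear in the number of sites. Closest to our question, Chiesa et al. (2018) show that approximately consistent distributions on all small sets of Boolean variables can be made consistent, with a loss exponential in the size of the sets. To our knowledge, neither the upper nor the lower bounds below were known for decomposable graphs.

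Section 2 sets up the problem. Section 3 reduces the question about prior laws to one about base measures. Section 4 gives a construction for each regime, and Section 5 proves that together they are optimal. Section 6 discusses consequences.

## 2. Notation and Setting

Let $\mathcal G$ be a connected decomposable (that is, chordal) graph with vertex set $V$ and cliques $C_1,\dots,C_k$. The cliques are the *nodes* of a junction tree, in which the nodes containing any given vertex form a subtree. Conversely, a tree of sets with this property, none contained in another, is a junction tree of a decomposable graph. We identify the node $C_i$ with its index $i$.

Each variable $X_v$ takes values in a standard Borel space $\mathcal X_v$. We write $X_A$, $\mathcal X_A$ and $P_A$ for subvectors, product spaces and marginals. Total variation distance is $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Logarithms have base two. Probability spaces are enlarged whenever new randomness is needed.

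### 2.1. Approximate Consistency

**Definition 1** APPROXIMATE CONSISTENCY. *Distributions $G_i$ on $\mathcal X_{C_i}$, $1\le i\le k$, are $\varepsilon$-consistent if*
$$\|(G_i)_{C_i\cap C_j}-(G_j)_{C_i\cap C_j}\|\le\varepsilon\quad\text{for all }i,j.$$
*The error at node $i$ of a distribution $H$ on $\mathcal X_V$ is $\|H_{C_i}-G_i\|$. The cost of the family is*
$$\delta=\inf_H\max_i\|H_{C_i}-G_i\|.$$

Let $\Gamma(k,w)$ be the supremum of $\delta/\varepsilon$ over all $\varepsilon>0$ and all $\varepsilon$-consistent families on graphs with at most $k$ cliques, each of size at most $w$.

**Example 1** Take the path with cliques $C_i=\{i-1,i\}$, $1\le i\le k$. Under $G_i$, let $X_{i-1}=X_i$ be a bit with mean $i\varepsilon$, where $\varepsilon=1/(k+1)$. This family is $\varepsilon$-consistent. Each remedy of Heinz either keeps the given conditional distributions or averages measures that do. However these remedies are iterated, the result satisfies $X_0=\dots=X_k$ almost surely. Its error at node $1$ or node $k$ is therefore at least $(k-1)\varepsilon/2$. Theorem 5 below gives $\delta\le3\varepsilon$.

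Definition 1 must compare all pairs of cliques. Take instead the cliques $\{0,i\}$, arranged as a path, and give $X_0$ mean $i\varepsilon$ under $G_i$. Adjacent nodes agree to within $\varepsilon$, but $\delta\ge(k-1)\varepsilon/2$.

## 3. The Hyper Dirichlet Process

Write $DP(\nu H)$ for the Dirichlet process with precision $\nu$ and base distribution $H$. Its mean is $H$, and its marginal on $C$ is $DP(\nu H_C)$. It is the law of $\sum_jp_j\delta_{Z_j}$, where the atoms are iid $H$ and are independent of the weights, whose law depends only on $\nu$ (Sethuraman, 1994).

Suppose that $H$ is Markov on $\mathcal G$ and has atomless one-dimensional marginals. Two independent draws from $H$ then almost surely differ on every separator. The refinement condition of Heinz (2008, Theorem 16 and Definition 17) therefore holds, and $DP(\nu H)$ is hyper Markov. Such a law is a *hyper Dirichlet process*.

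For two laws on probability measures, put $W(\mathcal Q,\mathcal R)=\inf E\|\theta-\theta'\|$, where the infimum is over couplings of $\theta\sim\mathcal Q$ and $\theta'\sim\mathcal R$. The following reduction uses a standard coupling. See Nguyen (2016) for comparisons of this kind between Dirichlet processes.

**Theorem 2** REDUCTION TO BASE MEASURES. *Suppose that all one-dimensional marginals of the $G_i$ are atomless, and let $\nu>0$. Then*
$$\inf_{\mathcal L}\max_iW\big(\mathcal L_{C_i},DP(\nu G_i)\big)=\delta,$$
*whether $\mathcal L$ ranges over all laws of random distributions on $\mathcal X_V$ or only over hyper Dirichlet processes on $\mathcal G$.*

PROOF: If $\mathcal L$ has mean $H$, Jensen's inequality gives $W(\mathcal L_{C_i},DP(\nu G_i))\ge\|H_{C_i}-G_i\|$. Both infima are thus at least $\delta$.

Now take any $H$. Whenever a coordinate $X_v$ lands on an atom of $H_v$, replace it by an independent draw from an atomless distribution. This operation acts coordinatewise and leaves every $G_i$ unchanged, so it increases no error. Replace the resulting distribution by the Markov combination $H'$ of its clique marginals (Dawid and Lauritzen, 1993). Then $DP(\nu H')$ is a hyper Dirichlet process. Couple $DP(\nu H'_{C_i})$ with $DP(\nu G_i)$ by using the same weights and maximally coupled atoms. The expected distance is at most $\|H'_{C_i}-G_i\|\le\|H_{C_i}-G_i\|$. □

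## 4. Combining Non-consistent Measures

All three constructions use two operations. Let $Z$ be a random element, $Q$ a distribution and $\varphi$ a measurable map. Suppose that the image of $Q$ under $\varphi$ is within $a$ of the distribution of $Z$. A maximal coupling followed by a conditional draw gives $Y\sim Q$ with $\mathbb P(\varphi(Y)\ne Z)\le a$. We call this *attaching* $Y$ to $Z$.

The second operation improves an existing coupling and leaves it untouched where it already succeeds.

**Lemma 3** RELINKING. *Suppose that the distributions of $\varphi(Y)$ and $Z$ are within $\varepsilon$. There is a $Y'$ with the same distribution as $Y$ such that $Y'=Y$ on the event $\{\varphi(Y)=Z\}$, and $\mathbb P(\varphi(Y')\ne Z)\le\varepsilon$.*

PROOF: Let $E=\{\varphi(Y)\neq Z\}$, and assume $\mathbb P(E)>0$. The contributions of $E^c$ to the two distributions cancel, so their conditional distributions given $E$ are within $\varepsilon/\mathbb P(E)$. Under $\mathbb P(\cdot\mid E)$, attach to $Z$ an element $Y'$ having the conditional distribution of $Y$ given $E$. Off $E$, set $Y'=Y$. □

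When we attach or relink one vector to another, we compare them on their common coordinates.

### 4.1. Graphs with Few Cliques

The first construction uses the recursive splitting familiar from balanced tree decompositions (Bodlaender, 1989).

**Theorem 4** *Every $\varepsilon$-consistent family on $k$ cliques has $\delta\le(1+4\lceil\log k\rceil)\varepsilon$.*

PROOF: We prove the following by induction on $r$. Take a subtree of the junction tree with at most $2^r$ edges, and two of its nodes $a,b$, possibly equal. Then some distribution on its variables has error $0$ at $a$, error at most $\varepsilon$ at $b$, and error at most $(1+4r)\varepsilon$ at every node.

For $r=0$, draw from $G_a$ and complete the other clique, if there is one, from its conditional distribution.

For $r\ge1$, choose a node $c$ whose removal leaves components containing at most half of the nodes. Let $m$ be the node common to the three paths between $a$, $b$ and $c$. Mark $a,b,c,m$, and cut the subtree at the marked nodes into edge-disjoint pieces. Each piece has at most $2^{r-1}$ edges. It also has at most two marked nodes, because the paths between any three marked nodes meet at a marked node. Apply the induction hypothesis to each piece, with error $0$ at its node nearest $a$ and error at most $\varepsilon$ at its other marked node, if any.

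Join the pieces by conditioning, working outward from $a$. If the error at the node where a piece is joined is $e$, the distribution of that piece changes by at most $e$. At most two pieces lie between $a$ and any marked node. We obtain a vector $X$ with error $0$ at $a$, at most $2\varepsilon$ at each marked node, and at most $(4r-1)\varepsilon$ everywhere.

Attach $Y\sim G_b$ to $X_{C_b}$, so that they differ with probability at most $2\varepsilon$. Since $X_{C_a}\sim G_a$, we may relink $Y$ to $X_{C_a\cap C_b}$, obtaining $Y'$. Overwrite $X$ by $Y'$ on $C_b\setminus C_a$. The error at $a$ is still $0$, and the error at $b$ is now at most $\varepsilon$. On the event $\{Y=X_{C_b}\}$ nothing has changed, so every other error grows by at most $2\varepsilon$. □

### 4.2. Graphs with Small Cliques

**Theorem 5** *If every clique has at most $w$ vertices, every $\varepsilon$-consistent family has $\delta\le(w^2-1)\varepsilon$.*

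PROOF: Order the vertices so that the earlier neighbours $\mathrm{pa}(v)$ of each vertex form a complete set, which is non-empty except for the first vertex. Let $Q_v$ be the marginal on $\mathrm{pa}(v)\cup\{v\}$ of some $G_i$ whose clique contains this set. Any two of the $Q_v$ agree to within $\varepsilon$ on their overlap. If $v$ is the last vertex of $C_i$, then $C_i=\mathrm{pa}(v)\cup\{v\}$ and $Q_v=G_i$.

A *chain* on a complete set $\{u_1<\dots<u_n\}$ is a sequence of random vectors $Y^1,\dots,Y^n$ with two properties. The term $Y^j$ is distributed as the marginal of $Q_{u_j}$ on $\{u_1,\dots,u_j\}$. For $j\ge2$, it fails to extend $Y^{j-1}$ with probability at most $\varepsilon$.

A vertex $u_r$ is deleted from a chain as follows. Discard $Y^r$ and erase the coordinate $u_r$ from the later terms. If $r=1$ or $r=n$, the result is a chain. Otherwise $Y^{r+1}$ fails to extend $Y^{r-1}$ with probability at most $2\varepsilon$. Relink the whole tuple $(Y^{r+1},\dots,Y^n)$ to $Y^{r-1}$, taking $\varphi$ to be the restriction of $Y^{r+1}$ to $\{u_1,\dots,u_{r-1}\}$. The joint distribution of the tuple is preserved, so we again have a chain. The earlier terms are untouched. The later terms keep their remaining coordinates outside a single event of probability at most $2\varepsilon$.

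We now build a chain on $\mathrm{pa}(v)\cup\{v\}$ for each $v$ in order. For the first vertex, draw from $Q_v$. For any other vertex, let $u$ be the last element of $\mathrm{pa}(v)$, so that $\mathrm{pa}(v)\subseteq\mathrm{pa}(u)\cup\{u\}$. Start from the chain built for $u$, delete the vertices outside $\mathrm{pa}(v)$, and attach a final term with distribution $Q_v$. Define $X_v$ to be the $v$-coordinate of this term.

Fix a clique $C$. The chain of its last vertex arose from one sequence of additions and deletions. When a vertex $u\in C$ was added, the $u$-coordinate of its term was $X_u$. Afterwards that coordinate can change only when a vertex of $\mathrm{pa}(u)\setminus C$ is deleted. If $u$ is the $j$th vertex of $C$, there are at most $w-j$ such vertices. Hence at most $w(w-1)/2$ deletions matter. Outside their exceptional events, and outside the at most $w-1$ events on which a term of the final chain fails to extend its predecessor, $X_C$ equals the last term. The error at $C$ is therefore at most $w(w-1)\varepsilon+(w-1)\varepsilon$. □

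### 4.3. The Intermediate Range

Root the junction tree and write $t^-$ for the parent of a node $t$. Let $\beta(v)$ be the highest node containing the vertex $v$. We first assign to each node a short list of ancestors with which it should be closely coupled.

**Lemma 6** ANCESTOR LISTS. *Each node $t$ has a list $S(t)$ of nodes on the path from the root to $t$, in their order along the path and ending with $t$, such that:*

*(i) $|S(t)|\le w(1+\log k)$;*

*(ii) if $t$ is not the root, $S(t)$ with $t$ removed is an initial segment of $S(t^-)$;*

*(iii) if $v\in C_t$, then either $\beta(v)\in S(t)$, or $\beta(v)\in S(u^-)$ for some $u\in S(t)$.*

PROOF: Join each non-leaf node to a child with a largest subtree. This partitions the tree into heavy paths (Sleator and Tarjan, 1983). Leaving a heavy path at least halves the size of the subtree, so a path from the root meets at most $1+\log k$ of them.

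Number one heavy path $1,\dots,n$ from the top. No clique is contained in another, so each node $s$ equals $\beta(v)$ for some $v$. Let $f(s)$ be the first later node of this path that contains no vertex $v$ with $\beta(v)=s$, or $n+1$ if there is none. Each node belongs to at most $w$ of the intervals $[s,f(s))$.

Put $\psi(n+1)=\infty$. For $s=n,\dots,1$, let $\psi(s)$ be the largest term not exceeding $f(s)$ in the orbit $s+1,\psi(s+1),\psi(\psi(s+1)),\dots$. Then
$$s<\psi(s)\le f(s)<\psi(\psi(s)).\tag{1}$$
For every $s'$, the orbit of $\psi(s')$ is contained in that of $s'+1$. By induction on $s'$, it follows that $\psi(s)$ lies in the orbit of each $s'\in(s,\psi(s)]$. Therefore
$$s<s'<\psi(s)\ \Longrightarrow\ \psi(s')\le\psi(s).\tag{2}$$

For $t$ on this path, let $S(t)$ begin with the list of the parent of node $1$, if there is one, and continue with $\{s:s\le t<\psi(s)\}$. Property (i) follows from (1), and (ii) follows from (2).

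For (iii), put $s=\beta(v)$, and let $t'$ be the last node of the heavy path of $s$ on the way to $t$. Then $t'<f(s)$ and $S(t')\subseteq S(t)$. If $t'<\psi(s)$, then $s\in S(t')$. Otherwise $u=\psi(s)$ satisfies $u\le t'<\psi(u)$ by (1). In that case $u\in S(t')$ and $s\in S(u^-)$. □

Within each list we couple positions at dyadic distances, in the pattern of a binary indexed tree (Fenwick, 1994).

**Theorem 7** *Let $L=\lceil\log(w(1+\log k))\rceil$. Every $\varepsilon$-consistent family on $k$ cliques of size at most $w$ has $\delta\le w(14L+2)\varepsilon$.*

PROOF: We construct vectors $Y_t\sim G_t$, working down from the root. Let $D(s,t)$ be the probability that $Y_s$ and $Y_t$ differ on $C_s\cap C_t$. If $u$ lies between $s$ and $t$, then $C_s\cap C_t\subseteq C_u$, and so $D(s,t)\le D(s,u)+D(u,t)$.

Number the positions in each list from $0$. All positions are less than $2^L$. By (ii), the list of any entry of $S(t)$ is the initial segment of $S(t)$ ending at that entry. For $p\ge1$, let $h(p)$ be the exponent of the largest power of two dividing $p$. We maintain the following property for each node $t$ in a position $p\ge1$:
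$$D(s,t)\le\big(1+2(h(p)-j)\big)\varepsilon\quad\text{if $s$ has position $p-2^j$ in $S(t)$, }\ 0\le j\le h(p).\tag{3}$$

If (3) holds for $t$ and its ancestors, then
$$D(s,t)\le4L\varepsilon\quad\text{for all }s\in S(t).\tag{4}$$
To see this, let $q\le p$ be the positions of $s$ and $t$. Let $c\in[q,p]$ be divisible by the highest power of two, with $c=0$ if $q=0$. The steps $x\mapsto x-2^{h(x)}$ lead from $p$ to $c$. There are at most $L$ of them, and each costs at most $\varepsilon$. The steps $x\mapsto x'=x+2^{h(x)}$ lead from $q$ to $c$. Each has $h(x')>h(x)$ and costs at most $3(h(x')-h(x))\varepsilon$. These costs sum to at most $3L\varepsilon$, which proves (4).

At the root, draw from the given distribution. For any other node $t$, in position $p$, first attach a vector with distribution $G_t$ to $Y_{t^-}$. If $p\ge1$, relink it successively to the vectors in positions $p-1,p-2,p-4,\dots,p-2^{h(p)}$. The result is $Y_t$.

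By (ii) and (4), the first relinking changes the vector with probability at most $(4L+1)\varepsilon$. For $j<h(p)$ we have $h(p-2^j)=j$, so by (3) the vectors in positions $p-2^j$ and $p-2^{j+1}$ disagree with probability at most $\varepsilon$. Each later relinking thus changes the vector with probability at most $2\varepsilon$. This gives (3) for $t$, and also
$$D(t^-,t)\le(6L+2)\varepsilon.\tag{5}$$

Let $X_v$ be the $v$-coordinate of $Y_{\beta(v)}$. If $v\in C_t$, then (iii), (4) and (5) give $D(\beta(v),t)\le(4L+6L+2+4L)\varepsilon$. A union bound over $v\in C_t$ completes the proof. □

## 5. Lower Bounds

The lower bounds have two stages. We first force a large error onto at most three variables. We then keep those variables and begin again with fresh ones, so that errors from many rounds accumulate in one clique.

### 5.1. Accumulating Errors

**Definition 8** GADGET. *A gadget with parameters $b$ and $M\ge2$ consists of the following.*

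*(i) A tree with at most $M$ nodes. Each node $t$ has a bag $B_t$ of at most $b$ binary variables, and the nodes containing any given variable form a subtree.*

*(ii) A set $T$ of at most $2^b$ labels, and distributions $G_t^\tau$ on $\{0,1\}^{B_t}$ for $\tau\in T$. For any two nodes, these distributions agree on the shared variables for all but at most two labels.*

*(iii) A random test $(t,K)$, taking at most $M$ values, with $K\subseteq B_t$ and $|K|\le3$.*

*An assignment $x$ to all the variables fails the test under $\tau$ if $x_K$ has probability zero under $(G_t^\tau)_K$. Let $\pi_\tau$ be the minimum over $x$ of the probability of failure. The gain of the gadget is $g=\sum_\tau\pi_\tau$.*

**Lemma 9** REPETITION. *Given a gadget, let $m\ge1$ and $0<\varepsilon\le2/(m|T|)$. There is an $\varepsilon$-consistent family on binary variables, with at most $M^{2m}$ cliques of size at most $2b+4m$, for which $\delta\ge mg\varepsilon/4$.*

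PROOF: Round $1$ consists of one copy of the gadget. For each copy in round $\rho<m$ and each possible test $(t,K)$, join to $t$ a fresh copy, which belongs to round $\rho+1$. Add $K$ to all bags of the fresh copy and of the copies descending from it. Finally, add the same $b+m$ selector bits to every bag, and give each bag one private variable. The bags are now the cliques of a connected decomposable graph. There are at most $M+\dots+M^m\le M^{2m}$ of them, each of size at most $2b+4m$.

Put $\eta=\varepsilon/2$. At every node, the selector encodes each pair $(\rho,\tau)$ with probability $\eta$, and encodes a null value with the remaining probability. At a node $t$ of round $\rho$, the other variables are distributed as follows.

- Given $(\rho,\tau)$, the variables of round $\rho$ have distribution $G_t^\tau$.
- Given $(\rho',\tau)$ with $\rho'<\rho$, the variables of round $\rho'$ have distribution $(G_{t'}^\tau)_{K'}$, where $(t',K')$ is the test in round $\rho'$ through which $t$ was reached.
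- In every case, all variables not yet specified are $0$.

Take two nodes, and let $\rho$ be the last round in which they lie in or descend from the same copy. They share no variable of a later round. Their conditional distributions on the shared variables coincide unless the selector is some $(\rho,\tau)$. By (ii), at most two such values give a difference. The family is therefore $2\eta$-consistent.

Fix a joint distribution $H$. Draw independent tests in rounds $1,\dots,m$, each in the copy determined by the earlier tests. The node of the last test has a clique $C$ containing all the tested variables. Let $G$ be its distribution.

For $z=(\rho,\tau)$, let $E_z$ be the event that the selector equals $z$. Let $F_z\subseteq E_z$ be the part on which the test of round $\rho$ fails under $\tau$. Both events depend only on $x_C$, and $G(F_z)=0$ while $G(E_z\setminus F_z)=\eta$. Hence
$$2\|H_C-G\|\ge\sum_z\Big(H(F_z)+\big(\eta-H(E_z)\big)_+\Big).$$
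The average of $H(F_z)$ over the tests is at least $\pi_\tau H(E_z)$. Each summand therefore has average at least $\pi_\tau\eta$, and some clique has error at least $mg\eta/2$. □

### 5.2. A Sliding Window

**Lemma 10** *Let $d\ge1$ and $n=2^d$. There is a gadget with $b=n+1$, $M=3n$, $|T|=n-1$ and $g\ge d/6$.*

PROOF: The tree is the path $0,1,\dots,n+1$, with bags
$$B_0=\{y_0,\dots,y_n\},\qquad B_i=\{y_i,\dots,y_n,z_1,\dots,z_i\}\ \ (1\le i\le n),\qquad B_{n+1}=\{z_0,\dots,z_n\}.$$
The labels are the dyadic intervals $I\subseteq\{1,\dots,n\}$ of length at least two. To define $G_i^I$, draw a fair bit $\xi$. For $j\in I\cup\{0\}$, set $y_j=\xi$. For the same $j$, set $z_j=1-\xi$ if $i$ lies in the right half of $I$, and $z_j=\xi$ otherwise. All other variables are $0$.

Nodes $i<i'$ share the $y_j$ with $j\ge i'$ and the $z_j$ with $1\le j\le i$. Their marginals under $I$ can differ only if $I$ contains an index of each kind, and exactly one of $i,i'$ lies in its right half. Then $I$ is the smallest dyadic interval containing $i$ and $i'$. Thus at most one label gives a difference.

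For the test, draw $i$ uniformly from $\{1,\dots,n\}$, and then choose uniformly among
$$(0,\{y_0,y_i\}),\qquad(i,\{y_i,z_i\}),\qquad(n+1,\{z_i,z_0\}).$$
Under $I$, passing all three forces $y_0=z_0$ when $i$ is in the left half of $I$, and forces $y_0\ne z_0$ when $i$ is in the right half. Every assignment therefore fails at least one test for each $i$ in one of the halves. So $\pi_I\ge|I|/(6n)$, and each of the $d$ interval lengths contributes at least $1/6$ to the gain. □

### 5.3. A Delayed Tournament

The gain in Lemma 10 is only logarithmic in the bag size. The next gadget makes it linear, at the price of a much larger tree. Its variables are eliminated in a tournament whose results are announced late. The schedule resembles the merging rule of exponential histograms (Datar et al., 2002).

**Lemma 11** *For each $d\ge1$ there is a gadget with $b=2d+5$, $M=2^{2^{d+3}}$ and $g\ge d/8$.*

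PROOF: *The tournament.* Let $N=3\cdot2^d$. Player $t$ enters at time $t$, for $1\le t\le N$. For $0\le j\le d$ and $1\le p\le N/2^j$, block $(j,p)$ consists of the players $(p-1)2^j+1,\dots,p2^j$. It has a winner $r(j,p)$, and $r(0,p)=p$. For $j\ge1$, a fair coin $\kappa(j,p)$ selects $r(j,p)$ from $r(j-1,2p-1)$ and $r(j-1,2p)$, and the loser leaves. This coin is tossed just after time $\min\{(p+1)2^j,N\}$. Thus a block is decided only when the next block of the same level has entered in full.

The labels are the even integers $s$ with $2\le s\le2^d$. Write $s=i2^\ell$ with $i$ odd, and let $A_s$ and $A'_s$ be the left and right halves of block $(\ell,i)$. A further fair coin $\sigma_s\in\{0,1\}$ is tossed just after time $s$. All coins are independent.

*The tree.* A node is a time $t$ together with the outcomes of all coins tossed before $t$. Its parent is the corresponding node at time $t-1$. Each node introduces a new variable, which represents player $t$ in that history. The bag consists of the variables of the players still present. The test runs the whole tournament, and takes the resulting node at time $N$ together with the three winners of level $d$. There are fewer than $2^{d+2}$ coins, so there are at most $M$ nodes and at most $M$ tests.

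Consider a player present at time $t$, and let $(j,p)$ be the highest block that this player has already won. If $j<d$, the parent block is undecided, so $t\le(p+3)2^j$. We also have $p\le t$ if $j=0$, and $(p+1)2^j<t$ if $j\ge1$. There are thus at most four such players for $j=0$, two for each $0<j<d$, and three for $j=d$. Every bag has size at most $2d+5$.

*The distributions.* Under label $s$, the players before $A_s$ have value $0$. All other players have the value of a common fair bit $\xi$, with one exception: at times $t>s$, the players in $A_s$ have value $\xi\oplus\sigma_s$.

Compare a node at time $t$ with a descendant at time $t'$. Their marginals under $s$ can differ only if $t\le s<t'$ and they share a player from each of $A_s$ and $A'_s$. Only one player of $A_s\cup A'_s$ remains after time $s+2^\ell$. A difference therefore requires
$$s-2^{\ell-1}<t\le s<t'\le s+2^\ell.\tag{6}$$
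Suppose that labels $s<\tilde s$ both satisfy (6). Then $s<\tilde s<s+2^\ell$, so $\tilde\ell<\ell$. It follows that $s\le\tilde s-2^{\tilde\ell}<t$, a contradiction. Hence at most one label gives a difference. Two arbitrary nodes can be compared through their last common ancestor, whose bag contains their shared variables. This proves part (ii) of Definition 8.

*The gain.* Fix an assignment $x$ and a label $s=i2^\ell$. Let $x_t$ be the value assigned to player $t$ in the realized history. It depends only on coins tossed before time $t$. Give each player $t\ge\min A_s$ a colour, equal to $x_t\oplus\sigma_s$ for $t\in A_s$ and to $x_t$ otherwise. Earlier players are uncoloured.

Call $p$ a *wall* at level $j$ if $r(j,p)$ and $r(j,p+1)$ are both coloured and their colours differ. A wall at level $d$ implies that $x$ fails the test under $s$. Let $U_j$ be the event that level $j$ has a wall $p\le2^{d-j}+1$. The winners of $A_s$ and $A'_s$, and their $x$-values, do not depend on $\sigma_s$. Thus $\mathbb P(U_{\ell-1})\ge1/2$. We claim that
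$$\mathbb P(U_{j+1})\ge\tfrac12\,\mathbb P(U_j)\qquad(j<d).\tag{7}$$

Fix $j$. Let $\mathcal F_p$ be generated by $r(j,1),\dots,r(j,p)$ and their colours. Let $q\le2^{d-j-1}+1$, so that block $(j+1,q+1)$ exists. Because of the delay, $\mathcal F_{2q+2}$ is determined by coins other than $\kappa(j+1,q)$. This has two consequences, conditionally on $\mathcal F_{2q+2}$.

(a) Suppose that $2q-1$ is a wall at level $j$. Condition also on $\kappa(j+1,q+1)$, which fixes the colour of $r(j+1,q+1)$. The player $r(j+1,q)$ has either colour with probability $1/2$. So $q$ is a wall at level $j+1$ with probability $1/2$.

(b) Suppose that $2q$ is a wall at level $j$ and $2q+1$ is not. Then $r(j+1,q+1)$ has the colour of $r(j,2q+1)$. So $q$ is a wall at level $j+1$ whenever $\kappa(j+1,q)$ selects $r(j,2q)$, which has probability $1/2$.

Partition $U_j$ according to its first wall $p$. If $p$ is odd, use (a) with $q=(p+1)/2$. If $p$ is even and $p+1$ is a wall, use (a) with $q=p/2+1$. Otherwise use (b) with $q=p/2$. In each case $q\le2^{d-j-1}+1$, and the event defining the case belongs to $\mathcal F_{2q+2}$. This proves (7).

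It follows that $\pi_s\ge2^{-(d-\ell+2)}$. For each $1\le\ell\le d$ there are at least $2^{d-\ell-1}$ labels with that exponent. Hence $g\ge d/8$. □

### 5.4. The Optimal Order

**Theorem 12** COST OF NON-CONSISTENCY. *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge4$ and $w\ge2$,*
$$c_1\min\{\log k,\ w\log\log k,\ w^2\}\le\Gamma(k,w)\le c_2\min\{\log k,\ w\log\log k,\ w^2\}.$$
*For every $\varepsilon$ that is sufficiently small in terms of $k$ and $w$, the lower bound is witnessed by a family on binary variables, and also by a family of densities on $[0,1]$-valued variables.*

PROOF: Put $\lambda=\log k$. If $w\ge\lambda$, the minimum equals $\lambda$ and Theorem 4 gives the upper bound. If $w<\lambda$, then $L=O(\log\lambda)$ in Theorem 7, and the upper bound follows from Theorems 4, 5 and 7.

For the lower bound, take two edges whose distributions give the shared bit means differing by $\varepsilon$. This shows that $\Gamma\ge1/2$, so we may assume $w,\lambda\ge100$. Below, $\gtrsim$ hides an absolute constant.

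Suppose first that $\lambda\le w^2$. Apply Lemmas 9 and 10 with
$$d=\lfloor\min\{\log(w/8),\ \lambda/4\}\rfloor,\qquad m=\lfloor\min\{w/8,\ \lambda/(4d)\}\rfloor.$$
Here $d\ge3$ and $m\ge1$. The cliques have size at most $w/4+2+w/2\le w$, and their number is at most $(3\cdot2^d)^{2m}\le2^{4dm}\le k$. Since $\log\lambda\le2\log w$,
$$\delta/\varepsilon\ge md/24\gtrsim\min\{w\log w,\ \lambda\}\gtrsim\min\{w\log\lambda,\ \lambda\}.$$

Suppose next that $\lambda>w^2$. Apply Lemmas 9 and 11 with
$$d=\lfloor\min\{w/10,\ \tfrac12\log\lambda-1\}\rfloor,\qquad m=\lfloor w/8\rfloor.$$
The cliques have size at most $4d+10+w/2\le w$. The logarithm of their number is at most $2m\,2^{d+3}\le w\sqrt\lambda\le\lambda$. Thus
$$\delta/\varepsilon\ge md/32\gtrsim\min\{w^2,\ w\log\lambda\}.$$

To obtain densities, replace each bit $X_v$ by $(X_v+R_v)/2$, with independent $R_v$ uniform on $[0,1)$. This preserves $\varepsilon$-consistency. It cannot decrease $\delta$, because each bit is a function of the variable that replaces it. □

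## 6. Applications

Theorems 2 and 12 settle the worst-case order of accuracy for priors assembled from separately elicited Dirichlet processes. Suppose that the base distributions are $\varepsilon$-consistent and have atomless one-dimensional marginals, and that the precision is common to all cliques. Then some hyper Dirichlet process reproduces every elicited clique law to within $O(\varepsilon\min\{\log k,w\log\log k,w^2\})$ in the distance $W$. Allowing priors outside the Dirichlet family, or priors that are not hyper Markov, gives no improvement. The lower bound uses only the means of the elicited laws, so it also holds when their precisions differ.

The guarantee passes to mixture models in which the distribution of the observation on $C_i$ depends only on the parameters indexed by $C_i$. Passing two mixing measures through the same kernel cannot increase their total variation distance.

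We can also determine how large a model must be before a small disagreement becomes impossible to repair.

**Corollary 13** *For every $0<\varepsilon\le1$ there is an $\varepsilon$-consistent family with at most $6^{4/\varepsilon}$ cliques and $\delta\ge1/24$. As $\varepsilon\to0$, every $\varepsilon$-consistent family with $\delta\ge1/24$ has $2^{\Omega(1/\varepsilon)}$ cliques.*

PROOF: Apply Lemma 9 with $m=\lfloor2/\varepsilon\rfloor$ to the gadget of Lemma 10 with $d=1$. The second statement follows from Theorem 4. □

Two practical points follow from Section 2.1. Agreement should be checked between all overlapping cliques, since checks between neighbours in a junction tree still allow a linear loss. Also, Example 1 shows that an accurate compromise may have to give positive probability to configurations that an elicited measure excludes.

We have not optimized the constants. We have also not treated the Kullback–Leibler criterion proposed by Heinz, or the optimal reconciliation of unequal precisions.
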